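# Freezing a Wall of Spins: A Short Complete Proof of the Area Law for Neural-Network States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks give compact descriptions of many-body wave functions, and their wiring limits the entanglement they can carry. Deng, Li, and Das Sarma stated that a restricted-Boltzmann-machine (RBM) state of range $\mathcal R$ has Rényi entropy at most $2\mathcal R\log 2$ per unit of surface area, in every dimension and across every cut. We give a short elementary proof. Freezing a "wall" of spins leaves a product state, as observed by Chen *et al.*, and a wall can be thickened by one step at the cost of one spin per unit area. The second fact replaces the boundary-layer count of earlier proofs, which fails to give the stated constant for rough cuts. We also show that the smallest wall determines the maximal entropy exactly, so the constant is optimal.

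## I. Introduction

A variational wave function is useful only if it can hold the entanglement of the state it is meant to describe. For the RBM states of Carleo and Troyer [1], the basic limit was found by Deng, Li, and Das Sarma [2]: local connections force an area law, with a coefficient linear in their range.

The proof in Ref. [2] divides the lattice into six regions and expands the state over the spins of the four middle layers. Jia *et al.* [3] extended this expansion to general products of local functions, with an unspecified coefficient. Glasser *et al.* [4] identified short-range RBM states as entangled plaquette states. The simplest argument we know is that of Chen *et al.* [5, Sec. II C]. They observe that fixing a set of units which separates the two subsystems leaves a product state, so the size of any such set bounds the entropy.

To reach the theorem of Ref. [2], one must still find a separating set of at most $2\mathcal R$ spins per unit area. A boundary layer does this for a flat cut. For a general cut it does not, as an example in Sec. III shows, and the works above supply no substitute.

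In this paper we prove the theorem as stated. We drop the six regions and the expansion in boundary states, and build a separating set by one induction on the range. The induction adapts Petridis's method for Plünnecke's sumset inequality [6–8] and is proved here in full. In one and two dimensions, with area measured by cut bonds, a direct construction of a few lines replaces it.

Our claim of simplicity has a limit. The first step of our proof is the argument of Chen *et al.*, and we have not shortened it. For flat cuts, or if any range-dependent coefficient is acceptable, that step is essentially the whole proof and we offer no saving. Our contribution concerns the full statement, with every cut and the coefficient $2\mathcal R\log2$, for which we know of no earlier complete proof.

## II. Network states and surface area: definitions and notation

Place spins $\sigma_{\mathbf r}=\pm1$ on a finite box of the $d$-dimensional cubic lattice, with open or periodic boundaries. After the hidden neurons $j$ are summed out, an RBM state is $|\Psi\rangle=\sum_\sigma\Phi(\sigma)|\sigma\rangle$, where

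$$
\Phi(\sigma)=\prod_{\mathbf r}e^{a_{\mathbf r}\sigma_{\mathbf r}}\prod_j 2\cosh\Big(b_j+\sum_{\mathbf r}W_{j\mathbf r}\sigma_{\mathbf r}\Big). \tag{1}
$$

The parameters are complex, the number of hidden neurons is unrestricted, and we assume $\Phi\not\equiv0$. The state has *range* $\mathcal R$ if each hidden neuron has a position $\mathbf r_j$ such that $W_{j\mathbf r}=0$ whenever $|\mathbf r-\mathbf r_j|>\mathcal R$.

Split the sites into a set $A$ and its complement $B$, and let $\rho_A$ be the normalized reduced density matrix. The Rényi entropies are $S^A_\alpha=(1-\alpha)^{-1}\log\operatorname{Tr}\rho_A^\alpha$ for $0\le\alpha\le\infty$, with the usual limits at $0$, $1$ and $\infty$. All of them are at most $\log\operatorname{rank}\rho_A$.

Reference [2] does not fix the metric or the precise meaning of the surface area $\mathcal S(A)$. We cover both natural conventions.

**(a) Steps and boundary spins.** Distance is the number of steps between neighboring sites, and $\mathcal S(A)$ is the number of sites of $A$ with a neighbor in $B$. The neighbors of a site may be its $2d$ nearest sites or all $3^d-1$ surrounding sites.

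**(b) Length and area.** Distance is Euclidean, and $\mathcal S(A)$ is the area of the interface between the unit cells of $A$ and those of $B$. This is the number of cut bonds. In this case we may measure distance in the maximum norm instead, since that only weakens the range hypothesis.

## III. Area law for short-range networks

Area laws are expected for ground states of gapped local Hamiltonians [9], but even the one-dimensional case required substantial analysis [10]. For the states (1) the question is purely combinatorial.

*Theorem 1.*—In either convention, in every dimension, and for every set $A$, an RBM state of range $\mathcal R$ satisfies

$$
S_\alpha^A\le 2\mathcal R\,\mathcal S(A)\log2\qquad(0\le\alpha\le\infty). \tag{2}
$$

*Proof.* Call a set of sites $C$ an *$L$-wall* if every site of $A\setminus C$ is at distance greater than $L$ from every site of $B\setminus C$. A wall may contain sites of both subsystems.

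*Step 1: freezing a wall.* Let $C$ be a $\lfloor2\mathcal R\rfloor$-wall. The spins in any one factor of (1) are within distance $\lfloor2\mathcal R\rfloor$ of each other. Once the spins of $C$ are fixed, therefore, no factor involves both a free spin of $A$ and a free spin of $B$. Hence $|\Psi\rangle$ is a sum of $2^{|C|}$ product vectors, and $S^A_\alpha\le|C|\log2$. It remains to show that for every integer $L\ge0$,

$$
\text{some $L$-wall has at most } L\,\mathcal S(A)\text{ sites.} \tag{3}
$$

*Step 2: thickening a wall.* Take convention (a) with periodic boundaries. The empty set is a $0$-wall, so it suffices to turn an $L$-wall $C$ into an $(L+1)$-wall $C'$ with $|C'|\le|C|+\mathcal S(A)$.

Put $Y=A\setminus C$. For $X\subseteq B$, let $M_t(X)$ be the set of sites within distance $t$ of $X$ and within distance $L+1-t$ of $Y$. Choose $X\subseteq B$ to minimize $|M_1(X)|-|X|$, and set

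$$
C'=(A\cap C)\cup(B\setminus X)\cup M_{L+1}(X).
$$

This is an $(L+1)$-wall, because the only sites of $B$ outside it lie in $X$, and it contains every site of $A$ within distance $L+1$ of $X$. We show below that

$$
|M_{t+1}(X)|\le|M_t(X)|\qquad(1\le t\le L). \tag{4}
$$

By (4) and the choice of $X$,

$$
|C'|\le|A\cap C|+|B\setminus X|+|M_1(X)|\le|A\cap C|+|M_1(B)|.
$$

A site of $M_1(B)$ that lies in $A$ has a neighbor in $B$. One that lies in $B$ is within distance $L$ of $Y$, so it belongs to the wall $C$. Thus $|M_1(B)|\le\mathcal S(A)+|B\cap C|$, which gives $|C'|\le|C|+\mathcal S(A)$.

To prove (4), fix an order on the displacements $v$ of length at most $t$, and label the two sets separately:

- a site $z\in M_t(X)$ gets the first $v$ with $z-v\in X$;
- a site $z\in M_{t+1}(X)$ gets the first $v$ with $z-v$ within distance $1$ of $X$.

Write the sites labeled $v$ as $X_v+v$ in the first set and $U_v+v$ in the second. Then $X_v\subseteq X$ and $U_v\subseteq M_1(X)$.

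Suppose $x\in X$ is within distance $1$ of some $u\in U_v$. Then $x+v$ is within distance $1$ of $u+v\in M_{t+1}(X)$, so $x+v\in M_t(X)$. Its label is $v$: if an earlier $v'$ had $x+v-v'\in X$, then $u+v-v'$ would be within distance $1$ of $X$, contrary to the label of $u+v$. Hence $x\in X_v$.

Deleting $X_v$ from $X$ therefore deletes all of $U_v$ from $M_1(X)$, and the choice of $X$ forces $|U_v|\le|X_v|$. Summing over $v$ gives (4). This proves the theorem on a torus in convention (a).

*Step 3: the other settings.* If $k$ directions are open, reflect the box and the set $A$ in each of them to form a torus of $2^k$ copies. A neighbor across a seam is an image of the site itself or of one of its old neighbors, so the surface area becomes $2^k\mathcal S(A)$. Some copy contains at most $L\mathcal S(A)$ sites of the wall from Step 2, and these form an $L$-wall of that copy.

For convention (b), cut each cell into $n^d$ subcells and use all $3^d-1$ neighbors, so that distance is the maximum norm. A subcell of $A$ that touches $B$ lies against a face of the interface, or else against two nonparallel faces of its parent cell. There are at most $n^{d-1}\mathcal S(A)+O(n^{d-2})$ such subcells. Case (a) of (3) thus gives an $nL$-wall of at most $n^dL\mathcal S(A)+O(n^{d-1})$ subcells.

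The subcells that occupy a given position in their parents form a copy of the original lattice, with distances multiplied by $n$. One of these $n^d$ copies contains at most $L\mathcal S(A)+O(1/n)$ sites of the wall, and they form an $L$-wall of the original lattice. Taking $n$ large gives (3). ∎

For $d\le2$ in convention (b), Steps 2 and 3 can be replaced by the row-then-column route familiar from packet routing [11]. For each cut bond in a row, put into $C$ the $L$ sites of that row that start at its $A$ end and run away from the bond (fewer if the row ends). For each cut bond in a column, do the same from its $B$ end. Given $y\in A$ and $x\in B$ within distance $L$, walk from $y$ along its row and then along a column to $x$, with at most $L$ steps in each. If the walk passes from $A$ to $B$ in the row, then $y\in C$. Otherwise it does so in the column, and $x\in C$. So $C$ is an $L$-wall of at most $L\mathcal S(A)$ sites.

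A plain boundary layer cannot replace these constructions. Bisect a large open $\ell\times\ell$ square by a straight line, and exchange one site deep in $A$ with one deep in $B$. There are $\ell+8$ cut bonds. Each subsystem, however, has $L\ell+2L(L+1)+1$ sites within $L$ nearest-neighbor steps of the other, which exceeds $L(\ell+8)$ for $L\ge3$. With many such exchanges in dimension $d$, both layers are too large by a factor of order $L^{d-1}$. Counting layers therefore gives a coefficient of order $\mathcal R^d$ in general. A good wall must choose its side locally, which is what the minimization over $X$ does.

The idea behind Step 2 comes from additive combinatorics. Plünnecke showed that a smallest separating set in a commutative layered graph can be moved to the first and last layers; see Ref. [6] and Lemma 3.3 of Ref. [7]. Case (a) of (3) can also be deduced from that result. Choosing an extremal subset and sorting points by the first translate that reaches them are the devices of Proposition 2.1 of Ref. [8].

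## IV. Maximal entanglement and the volume law

We now show that Step 1 loses nothing. We use Kőnig's theorem [12]: in a finite bipartite graph, the least number of vertices meeting all edges equals the greatest number of disjoint edges.

*Theorem 2.*—Let $\mathcal R$ be an integer, measure distance in steps, and let $w$ be the least size of a $2\mathcal R$-wall. For every $\alpha$, the maximum of $S_\alpha^A$ over RBM states of range $\mathcal R$ is $w\log2$.

*Proof.* Step 1 gives the upper bound. Join $y\in A$ to $x\in B$ when their distance is at most $2\mathcal R$. Walls are exactly the sets meeting all edges of this graph, so it has $w$ disjoint edges. For each of them, place a hidden neuron within distance $\mathcal R$ of both ends, with factor

$$
2\cosh\big[\tfrac{i\pi}{4}(\sigma_x-\sigma_y)\big]=2\,\delta_{\sigma_x\sigma_y}.
$$

With all other parameters zero, the state consists of $w$ Bell pairs across the cut and unentangled remaining spins. Its entropy is $w\log2$. ∎

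In this setting (2) is thus equivalent to (3) with $L=2\mathcal R$, so no proof of Theorem 1 can avoid the wall count. A flat cut with at least $2\mathcal R$ layers on each side of each interface admits $2\mathcal R\mathcal S(A)$ disjoint pairs, so the constant is optimal.

The same construction explains why Sec. II does not pair Euclidean distance with nearest-neighbor boundary spins. For a diagonal cut in the plane and $\mathcal R=3$, pairs with displacement $(4,4)$ carry eight bits per boundary spin, whereas (2) would allow six.

Long-range pairs also underlie the volume-law chain of Ref. [2], whose analysis we condense here. Let $m=\lfloor N/2\rfloor$ for a chain of $N$ spins. The amplitude is

$$
\prod_{k=1}^{N-1}2\cos\tfrac{\pi}{4}(\sigma_k+\sigma_{k+1}-1)\;\prod_{k=1}^{m}2\cos\tfrac{\pi}{4}(\sigma_k+\sigma_{k+m}+2).
$$

Its modulus is constant when $\sigma_k=\sigma_{k+m}$ for all $k\le m$, and zero otherwise. For $A=\{1,\dots,l\}$ with $l\le m$, the spins of $B$ determine those of $A$. So $\rho_A$ is diagonal with equal entries, and $S^A_\alpha=l\log2$.

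## V. Conclusion and outlook

The area law for RBM states rests on two facts: a frozen wall leaves a product state, and a wall of thickness $L$ needs at most $L$ sites per unit area. The proof uses only the spatial extent of the factors in (1). It therefore applies to any product of local functions, such as the states of Refs. [3,4], with $\log q$ in place of $\log2$ for $q$-state spins.

Step 2 relies on the commutativity of translations, and it holds unchanged on other Bravais lattices with periodic boundaries. It would be interesting to know which graphs without translation symmetry satisfy (3), and whether the row-then-column wall has an equally explicit counterpart in three dimensions.

## References

[1] G. Carleo and M. Troyer, *Solving the quantum many-body problem with artificial neural networks*, Science **355**, 602 (2017).

[2] D.-L. Deng, X. Li, and S. Das Sarma, *Quantum entanglement in neural network states*, Phys. Rev. X **7**, 021021 (2017); arXiv:1701.04844.

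[3] Z.-A. Jia, L. Wei, Y.-C. Wu, G.-C. Guo, and G.-P. Guo, *Entanglement area law for shallow and deep quantum neural network states*, New J. Phys. **22**, 053022 (2020); arXiv:1907.11333.

[4] I. Glasser, N. Pancotti, M. August, I. D. Rodriguez, and J. I. Cirac, *Neural-network quantum states, string-bond states, and chiral topological states*, Phys. Rev. X **8**, 011006 (2018).

[5] J. Chen, S. Cheng, H. Xie, L. Wang, and T. Xiang, *Equivalence of restricted Boltzmann machines and tensor network states*, Phys. Rev. B **97**, 085104 (2018); arXiv:1701.04831.

[6] H. Plünnecke, *Eine zahlentheoretische Anwendung der Graphentheorie*, J. Reine Angew. Math. **243**, 171 (1970).

[7] G. Petridis, *Plünnecke's inequality*, Combin. Probab. Comput. **20**, 921 (2011); arXiv:1101.2532.

[8] G. Petridis, *New proofs of Plünnecke-type estimates for product sets in groups*, Combinatorica **32**, 721 (2012); arXiv:1101.3507.

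[9] J. Eisert, M. Cramer, and M. B. Plenio, *Area laws for the entanglement entropy*, Rev. Mod. Phys. **82**, 277 (2010).

[10] M. B. Hastings, *An area law for one-dimensional quantum systems*, J. Stat. Mech. P08024 (2007).

[11] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes* (Morgan Kaufmann, 1992).

[12] D. Kőnig, *Gráfok és mátrixok*, Mat. Fiz. Lapok **38**, 116 (1931).
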